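# Tight State-Level Decompositions of Risk Constraints with Fourier Backward Critics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk constraint concerns a whole trajectory, while a policy is designed state by state. Backward distributional critics connect the two by summarizing, at each state, the law of the accumulated cost. With the usual summaries, errors pile up along the trajectory. We study how many statistics a state needs in finite-horizon tabular problems with a known model.

If the accumulated cost lies in $[0,1]$, then $O(1/\varepsilon)$ Fourier coefficients suffice for every horizon $T$. Each solution of the state-level constraints yields a policy with exactly the same expected reward and with risk within $\varepsilon$. This holds for each fixed distortion risk measure whose weight function lies in some $L^q$, $q>1$. For signed costs and a chance constraint on staying in a window, $O(\varepsilon^{-1}\log T)$ coefficients suffice, with slack $\varepsilon$ in the window and any fixed slack in probability.

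No continuous summary that is fixed in advance and shared by all states does better. Every risk-averse distortion other than the mean needs $\Omega(1/\varepsilon)$ statistics. Signed costs need $\Omega(\varepsilon^{-1}\log T)$ once $T$ exceeds a fixed power of $1/\varepsilon$.

**KEYWORDS:** Constrained Markov Decision Process, Risk Measures, Distributional Reinforcement Learning, Moment Relaxations

## 1 INTRODUCTION

Many decision problems require an agent to collect reward while keeping a cost under control. When only the expected cost is constrained, the problem decomposes without loss. Each state contributes one flow-conservation equation, and every nonnegative solution of these equations is realized by a policy [1].

However, safety requirements usually concern the tail of the cost, and good policies then depend on the cost already incurred [3, 20]. Yang, Jin, Tang and Fan [22] proposed to give each state a *backward distributional critic*, a parametric description of the law of this cost. They use it to replace the trajectory-level constraint by state-level constraints, and they leave the optimality gap of the replacement open.

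Behind their question lies a more basic one. **How many numbers must a state know about its backward cost distribution for a state-level decomposition to be accurate?** Existing results are discouraging. Dynamic programming on finitely many expectations optimizes essentially only the mean and exponential utilities exactly [15, 18]. Rounding the accumulated cost incurs an error at every step, and so uses order $T/\varepsilon$ values per unit of cost [2, 16].

This paper shows that the errors need not accumulate. We add one random offset to the accumulated cost at the start of the episode, and choose its density to be a trigonometric polynomial of degree $K$. Two distributions with the same first $K$ Fourier coefficients become identical after this perturbation. Approximate consistency at every state thus becomes exact consistency, and the perturbation is paid for only at the two ends of the trajectory. Our contributions are the following.

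- We introduce *band-limited policies*. They form a finite-dimensional convex class, and each has an exact, invertible backward critic for the perturbed cost (Sec. 4).
- We prove that a Fourier critic has gap $O(1/K)$ for distortion constraints with weights in $L^q$, $q>1$, when the accumulated cost lies in $[0,1]$. The bound does not depend on the horizon or on the numbers of states and actions. For CVaR and chance constraints with nonnegative costs, no bound on the total cost is needed. Signed costs add a factor $\log T$ for chance constraints (Sec. 5).
- We prove matching lower bounds for risk-averse distortions and for signed costs over long horizons. They cover all continuous critics shared by the states, including nonlinear ones (Sec. 6).

**Table 1: Statistics per state for accuracy $\varepsilon$, when $T$ exceeds a fixed power of $1/\varepsilon$.**

| Critic | $\mathrm{CVaR}_{1/2}$, nonnegative costs | Chance constraint, signed costs, small fixed probability slack |
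|---|---|---|
| Cost rounding [2, 16] | $O(T/\varepsilon)$ | $O(T/\varepsilon)$ |
| Quantile (Sec. 3) | $\Omega(T)$ | $\Omega(T)$ |
| Categorical (Sec. 3) | $\Omega(1/\varepsilon^2)$ | $\Omega(\sqrt T)$ |
| **Fourier** (Sec. 5) | $O(1/\varepsilon)$ | $O(\varepsilon^{-1}\log T)$ |
| **Any continuous critic** (Sec. 6) | $\Omega(1/\varepsilon)$ | $\Omega(\varepsilon^{-1}\log T)$ |

## 2 PROBLEM FORMULATION

An environment has disjoint finite layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$ and finite action sets. Action $a$ at $s\in\mathcal S_t$ gives reward $r(s,a)$ and cost $c(s,a)$, and leads to $s'\in\mathcal S_{t+1}$ with probability $p(s'|s,a)$. Write $B_t=\sum_{i<t}c(s_i,a_i)$, $C=B_T$ and $W=[0,1]$.

We maximize expected reward over all randomized history-dependent policies whose risk is at most $d$. We consider three kinds of risk.

- **Distortion risk** is $\Phi_g[C]=\int_0^1F_C^{-1}(\tau)g(\tau)\,d\tau$, where $g$ is a probability density. Here we assume $B_t\in W$ on every trajectory.
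- **CVaR** is $\mathrm{CVaR}_\alpha[C]=\min_z\{z+\mathbb E(C-z)_+/\alpha\}$, with $0<\alpha\le1$. Here costs are nonnegative but otherwise arbitrary, and are scaled so that $d=1$.
- **Exit probability** is $\Pr(B_t\notin W\text{ for some }t)$. With nonnegative costs it expresses chance and hard constraints on $C$. With signed costs it models a replenishable resource, such as a battery.

*Definition 2.1 (Critic).* A critic of size $N$ is a map $\sigma$ from probability distributions on $W$ to $\mathbb R^N$. It is *continuous* if it is continuous on the distributions supported by each fixed finite set.

The same map is used at all states and in all environments. Continuous critics include arbitrary lists of expectations, expectiles, averages of the quantile function, and continuous encodings of these. Some regularity is necessary, since one real number can encode a whole distribution.

We use a symbol $\bot$ for a cost that has left $W$. Set $b\oplus c=b+c$ if $b\in W$ and $b+c\in W$, and $b\oplus c=\bot$ otherwise.

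*Definition 2.2 (Plan).* Let $\mu_{s,a}$ be finite measures on $W\cup\{\bot\}$. Define the inflows and outflows by $\mu^{\rm in}_{s_0}=\delta_0$ and
$$\mu^{\rm in}_{s'}=\sum_{s,a}p(s'|s,a)\,\big(\mu_{s,a}\oplus c(s,a)\big),\qquad \mu^{\rm out}_s=\sum_a\mu_{s,a},$$
where $\mu\oplus c$ is the image of $\mu$ under $b\mapsto b\oplus c$. The family is a *$\sigma$-plan* if at every nonterminal state:

1. inflow and outflow give the same mass to $W$ and the same mass to $\bot$;
2. their conditional laws on $W$, when defined, have the same value of $\sigma$.

These are the state-level constraints. Everything in them is exact, except that a state learns the shape of its inflow only through $\sigma$.

A plan *claims* the reward $\sum_{s,a}|\mu_{s,a}|\,r(s,a)$, where $|\mu|$ denotes total mass, and the terminal law $\nu=\sum_{s\in\mathcal S_T}\mu_s^{\rm in}$. Its claimed exit probability is $\nu(\bot)$. For distortion risk we admit only plans with $\nu(\bot)=0$, and the claim is $\Phi_g[\nu]$. Its claimed CVaR is $\min_{z\in W}\{z+H(z)/\alpha\}$, where, with $c=c(s,a)$,
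$$H(z)=\int_W(b-z)_+\,d\nu+\sum_{s,a}\Big[\int_{b\in W,\ b+c>1}(b+c-z)\,d\mu_{s,a}+c\,\mu_{s,a}(\bot)\Big].$$

Every policy induces a plan in which inflow equals outflow. This plan claims the policy's true reward. If the policy is feasible, the plan also claims its true risk. For CVaR this holds because $H(z)=\mathbb E(C-z)_+$ and a minimizing $z$ lies in $W$. Optimizing over plans is therefore a relaxation of the original problem.

*Definition 2.3 (Gap).* A critic has *gap at most $\varepsilon$* if, in every admissible environment, each plan is matched by a policy with at least the claimed reward and with risk at most the claim plus $\varepsilon$. For exit probability, *gap $(\varepsilon,\delta)$* means instead that the matching policy leaves $[-\varepsilon,1+\varepsilon]$ with probability at most $\nu(\bot)+\delta$.

## 3 LIMITATIONS OF QUANTILE AND CATEGORICAL CRITICS

Two examples with zero reward show how errors accumulate under the standard critics.

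**Quantile critics.** Let $\sigma$ return the quantiles at levels $(2i-1)/(2N)$, $i=1,\dots,N$. A fair coin charges cost 0 or 1. The agent then passes $2N$ forks, each with two cost-free branches that merge again. Every policy has $\mathrm{CVaR}_{1/2}[C]=1$.

At each fork, a plan can send into one branch mass $1/2$ with cost 0 and mass $1/(4N)$ with cost 1. All $N$ quantiles of this mixture vanish, so the outflow may be placed entirely at 0. After $T=4N+2$ steps the plan claims $C=0$. If we append a forced cost of 1, the plan claims exit probability 0, although $C=2$ with probability $1/2$.

**Categorical critics.** Let $N$ be even, and let $\sigma$ return the projection onto the atoms $0,1/N,\dots,1$ by linear interpolation. In each of $N/2$ rounds, a fair coin charges 0 or $1/N$, the branches merge, and a forced cost $1/(2N)$ follows.

At each merge, a plan can replace two neighboring atoms by their midpoint. It then claims $C=1/2$. In fact $C-1/2$ is a sum of $N/2$ independent fair signs times $1/(2N)$, so the gap for $\mathrm{CVaR}_{1/2}$ is $\Omega(N^{-1/2})$.

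Now start from cost $1/2$, change the forced cost to $-1/(2N)$, and allow more rounds. The plan never leaves $W$. The true cost is a random walk, which leaves $[-1,2]$ with probability $0.99$ within $O(N^2)$ steps.

## 4 FOURIER BACKWARD CRITICS

The *Fourier critic* of order $K\ge1$ has size $2K$ and is given by
$$\sigma_K(\mu)=\Big(\int\cos(kb)\,d\mu,\ \int\sin(kb)\,d\mu\Big)_{k=1}^K.$$
This section constructs the policies that realize its plans.

### 4.1 Band-Limited Policies

Let $\mathcal P_K$ be the cone of nonnegative trigonometric polynomials of degree at most $K$ and period $2\pi$. Integrals in $\theta$ run over $[-\pi,\pi)$, and $[x]$ denotes the representative of $x$ modulo $2\pi$ in this interval. Fix an even probability density $\kappa\in\mathcal P_K$.

*Definition 4.1 (Band-Limited Policy).* Take $f^+_{s,a},f^-_{s,a}\in\mathcal P_K$ and numbers $w_{s,a}\ge0$, with $f^+_{s,a}=0$ whenever $|c(s,a)|>1$. Put $f_{s_0}=\kappa$, $w_{s_0}=0$ and
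$$f_{s'}(\theta)=\sum_{s,a}p(s'|s,a)f^+_{s,a}(\theta-c(s,a)),\qquad w_{s'}=\sum_{s,a}p(s'|s,a)\Big(w_{s,a}+\int f^-_{s,a}\Big).\tag{1}$$
These data form a band-limited policy if every nonterminal state satisfies
$$\sum_a\big(f^+_{s,a}+f^-_{s,a}\big)=f_s,\qquad\sum_aw_{s,a}=w_s.\tag{2}$$

To execute the policy, the agent draws an offset $Z\sim\kappa$ once and follows the *phase* $\Theta_t=[Z+B_t]$. It starts in mode *on*. In this mode it chooses $(a,\pm)$ with probability $f^\pm_{s,a}(\Theta_t)/f_s(\Theta_t)$ and plays $a$. A minus sign switches it to mode *off* for all later steps. In mode off it plays $a$ with probability $w_{s,a}/w_s$. The choice is arbitrary when a denominator vanishes.

**Lemma 4.2.** *Under a band-limited policy, every $s\in\mathcal S_t$ satisfies*
$$\Pr(s_t=s,\ \text{on},\ \Theta_t\in d\theta)=f_s(\theta)\,d\theta,\qquad\Pr(s_t=s,\ \text{off})=w_s.$$
*The pair $(s,a)$ is visited with probability $w_{s,a}+\int(f^+_{s,a}+f^-_{s,a})$.*

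The proof is in Appendix A.1. In mode on, the conditional law of the phase is thus described exactly by $2K$ numbers. Its distribution function is strictly increasing, because a nonzero trigonometric polynomial has finitely many zeros. Hence the critic is invertible, and the agent may use the quantile level of the phase as its input. This is the architecture of [22], applied to the perturbed cost and free of approximation error.

### 4.2 From Plans to Policies

For a measure $\lambda$ on $W$, write $(\kappa*\lambda)(\theta)=\int\kappa(\theta-b)\,d\lambda(b)$. Given a plan, let $\mu^+_{s,a}$ be the restriction of $\mu_{s,a}$ to those $b\in W$ with $b+c(s,a)\in W$. Let $\mu^-_{s,a}$ be its restriction to the rest of $W$.

**Lemma 4.3.** *For every $\sigma_K$-plan, the data $f^\pm_{s,a}=\kappa*\mu^\pm_{s,a}$ and $w_{s,a}=\mu_{s,a}(\bot)$ form a band-limited policy, with*
$$f_s=\kappa*(\mu_s^{\rm in}|_W),\qquad w_s=\mu_s^{\rm in}(\bot).$$
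*This policy visits $(s,a)$ with probability $|\mu_{s,a}|$, so it earns exactly the claimed reward.*

We call it the *smoothing* of the plan. It remains to make the offset small, for which we use a classical Jackson kernel.

**Lemma 4.4.** *Let $m\ge2$ be an integer, $h>0$ and $K\ge15m/h$. There is an even density $\kappa\in\mathcal P_K$ such that $Z\sim\kappa$ satisfies:*

1. *$\Pr(|Z|>h)\le e^{-m}$ and $\mathbb E(Z-h)_+\le he^{-m}/4$;*
2. *$\|Z\|_k\le2h/3$ for all real $1\le k\le m-1$;*
3. *if $h\le1$, then $\kappa(x)\le he^{-m}/16$ for $2\le|x|\le\pi$.*

The proofs are in Appendices A.1 and A.2.

## 5 DECOMPOSED RISK-CONSTRAINED PLANNING

### 5.1 Guarantees for the Decomposition

Each theorem below concerns an arbitrary $\sigma_K$-plan and its smoothing, with the kernel specified in Sec. 5.2. By Lemma 4.3 no reward is lost. The proofs are in Appendix A.3.

**Theorem 5.1 (Distortion Risk).** *Suppose $B_t\in W$ on every trajectory and $\nu(\bot)=0$. Let $1<q\le\infty$ and $1/q+1/q^*=1$. Then, simultaneously for all densities $g\in L^q$,*
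$$\big|\Phi_g[C]-\Phi_g[\nu]\big|\le\frac{60\,q^*\,\|g\|_q}{K}.$$

This covers CVaR, its risk-seeking counterpart, the Wang transform and cumulative probability weighting. The weights of the first two are bounded. Wang's weights lie in $L^2$. The weights of the last are $O(1+\min\{\tau,1-\tau\}^{\beta-1})$, where $\beta>0$ is its parameter.

The next theorem measures the error against the budget, even when trajectories can cost far more than the budget.

**Theorem 5.2 (Nonnegative Costs).** *Suppose $c\ge0$, and let $\varepsilon,\delta\in(0,1]$.*

*(a) If $K\ge30\lceil\ln(3/\delta)\rceil/\varepsilon$, then $\Pr(C>1+\varepsilon)\le\nu(\bot)+\delta$.*

*(b) If $K\ge60\lceil\ln(3/\alpha)\rceil/\varepsilon$, then $\mathrm{CVaR}_\alpha[C]$ exceeds the claimed CVaR by at most $\varepsilon$.*

**Theorem 5.3 (Signed Costs).** *Let the costs be arbitrary, $\varepsilon,\delta\in(0,1]$, and $K\ge30\lceil\ln((T+2)/\delta)\rceil/\varepsilon$. Then*
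$$\Pr\big(B_t\notin[-\varepsilon,1+\varepsilon]\text{ for some }t\big)\le\nu(\bot)+\delta.$$

### 5.2 Practical Implementation

We can optimize over band-limited policies directly, without constructing a plan. Put $f_T=\sum_{s\in\mathcal S_T}f_s$, $w_T=\sum_{s\in\mathcal S_T}w_s$ and $I=[-h,1+h]$. For nonnegative costs, again with $c=c(s,a)$, define
$$F=\sum_{s,a}\int_{\pi-c}^{\pi}f^+_{s,a},$$
$$\widetilde H(z)=\int(\theta-z-h)_+f_T+\sum_{s,a}\Big[\int(\theta+c-z-h)_+f^-_{s,a}+c\,w_{s,a}\Big]+2\pi F.$$
By Lemma 4.2, $F$ is the expected number of steps in which the agent stays on and its phase wraps past $\pi$.

Each theorem has its own kernel parameters and its own *certificate*.

| Theorem | $m$ | $h$ | Certificate for threshold $d$ |
|---|---|---|---|
| 5.1 | $\lceil q^*\rceil+1$ | $15m/K$ | $w_T=0$ and $\Phi_g[\lvert\Theta\rvert]\le d+\frac23h\lVert g\rVert_q$, where $\Theta\sim f_T$ |
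| 5.2(a) | $\lceil\ln(3/\delta)\rceil$ | $\varepsilon/2$ | $w_T+F+\int_{\theta\notin I}f_T\le d+2e^{-m}$ |
| 5.2(b) | $\lceil\ln(3/\alpha)\rceil$ | $\varepsilon/4$ | $z+\widetilde H(z)/\alpha\le d+h$ for some $z\in W$ |
| 5.3 | $\lceil\ln((T+2)/\delta)\rceil$ | $\varepsilon/2$ | $w_T+\sum_s\int_{\theta\notin I}f_s\le d+(T+1)e^{-m}$ |

**Algorithm 1: Band-Limited Planning**

1. Choose $K$ and $\kappa$ for the relevant theorem.
2. Maximize $\sum_{s,a}r(s,a)\big(w_{s,a}+\int(f^+_{s,a}+f^-_{s,a})\big)$ over the band-limited policies that satisfy the certificate.
3. Execute a maximizer as in Sec. 4.1.

**Corollary 5.4.** *Assume the hypotheses on the environment and on $K$ of one of Theorems 5.1–5.3, and suppose the original problem is feasible. Then Algorithm 1 earns at least the reward of every feasible history-dependent policy. It obeys that theorem's upper bound on risk, with $d$ in place of the claim.*

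By the Fejér–Riesz theorem, $\mathcal P_K$ consists of the functions $\sum_{j,k=0}^KX_{jk}e^{i(j-k)\theta}$ with $X\succeq0$. For chance constraints, step 2 is therefore a single semidefinite program. For CVaR it is a semidefinite program for each value of the scalar $z$. For a general distortion, any nonconvexity is confined to one constraint on the $2K$ coefficients of $f_T$.

## 6 OPTIMALITY OF FOURIER CRITICS

We first show that the rate $1/K$ cannot be improved. For nondecreasing $g$, which is the risk-averse case, let
$$\gamma_g=\int_{1/2}^1g-\int_0^{1/2}g.$$
This number is positive unless $\Phi_g$ is the mean. It equals 1 for $\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$.

**Theorem 6.1.** *Let $\sigma$ be a continuous critic of size $N$, let $g$ be nondecreasing, and let $T\ge3$. There is an environment with $c\ge0$ and $C\le1$, and a $\sigma$-plan claiming $C=1/2$, such that every policy earning at least the claimed reward has*
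$$\Phi_g[C]\ge\frac12+\frac{\gamma_g}{2N+2}.$$

The proof is in Appendix A.4. The factor $\log T$ needs a different argument, since it can only arise from many steps acting together. We show that an arbitrary critic is nearly blind to all but a few frequencies.

Identify $\mathbb Z_n$ with $\{0,1/n,\dots,(n-1)/n\}$. Let $\omega=e^{2\pi i/n}$, $\hat v(k)=\sum_xv(x)\omega^{-kx}$ and $(R_xv)(y)=v(y-x)$. A *blind pair* consists of two distributions on $\mathbb Z_n$ with the same value of $\sigma$.

**Lemma 6.2.** *For every continuous critic of size $N$ and every $n$, there is a set $\Lambda=-\Lambda\subseteq\mathbb Z_n$, with $0\in\Lambda$ and $|\Lambda|\le N+1$, that has the following property. Every real $v$ with $\|v\|_1\le2$ and $\hat v|_\Lambda=0$ is a finite sum*
$$v=\sum_i\lambda_iR_{x_i}(\mu_i'-\mu_i),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le n^2,\tag{3}$$
*in which each $(\mu_i,\mu_i')$ is a blind pair.*

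Signed costs can implement the rotations in (3). Given enough steps, a plan can therefore change a full-support cost distribution in any way that preserves the frequencies in $\Lambda$ and keeps full support. We use this freedom to hide a dangerous cost value.

**Theorem 6.3.** *Let $\sigma$ be a continuous critic of size $N$, let $0<\varepsilon\le1/20$, and let $T\ge\varepsilon^{-26}e^{104\,\varepsilon N}$. There is an environment of horizon $T$, with zero rewards and costs in $[-1,1]$, in which:*

- *some $\sigma$-plan claims exit probability at most $0.01$;*
- *every policy leaves $[-\varepsilon,1+\varepsilon]$ with probability at least $0.99$.*

The proofs are in Appendices A.5 and A.6. Combining the upper and lower bounds gives our main conclusion.

**Corollary 6.4.** *The least size of a continuous critic is:*

1. *$\Theta_g(1/\varepsilon)$ for gap $\varepsilon\to0$ under distortion risk, uniformly in $T\ge3$, if $g$ is nondecreasing, not almost everywhere constant, and in $L^q$ for some $q>1$;*
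2. *$\Theta(\varepsilon^{-1}\log T)$ for gap $(\varepsilon,\delta)$ under signed costs, if $\varepsilon\le1/20$, $T\ge\varepsilon^{-52}$ and $1/T\le\delta\le1/2$.*

In the second case, Theorem 6.3 forces $N>\ln T/(208\,\varepsilon)$.

## 7 RELATED WORKS

Risk constraints are commonly handled by adding the accumulated cost to the state [3, 20]. The resulting state space is made finite by rounding, with a mesh of order $\varepsilon/T$ [2, 16]. Rounding gives almost-sure guarantees for hard constraints, whereas ours allow a probability slack $\delta$ at a price of $\log(1/\delta)$. Hau et al. [10] showed that standard decompositions over risk levels are suboptimal for CVaR.

Rowland et al. [18] and Marthe et al. [15] characterize the statistics that can be propagated or optimized exactly. Their approximation bounds for standard representations grow with the horizon. Fourier features and other mean embeddings have been used to represent return distributions [9, 21, 23], and it is well known that adding a cost acts diagonally on Fourier coefficients. That fact does not cover cost-dependent policies, which split distributions and thereby mix frequencies. Lemma 4.3 handles this splitting.

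Closest to our question are Satija et al. [19], who obtain state-level constraints from backward expected costs, and Yang et al. [22], who use backward distributions. We replace the decomposition of [22] and do not bound the gap of their particular update. Fourier plans are a trigonometric version of moment relaxations for occupation measures [13]. Korda et al. [11] prove a much slower rate for such relaxations in a different setting with general polynomial dynamics.

Several of our tools have earlier sources. Recovering a policy from a flow is due to Derman and Strauch [6]. Positive kernels are used to smooth Bellman subsolutions [12] and to analyze sum-of-squares hierarchies [8], and Jackson kernels are classical [14]. Random offsets are standard in quantization [5], and acting on a noise-smoothed demonstration appears in imitation learning [4]. Applying the Borsuk–Ulam theorem to continuous encodings follows [7]. Lemma A.2 is an elementary discrete relative of the Turán–Nazarov inequality [17]. To our knowledge, the horizon-free guarantees, the reduction in Lemma 6.2 and the $\varepsilon^{-1}\log T$ law are new.

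## 8 CONCLUSION AND DISCUSSION

Under the assumptions above, a trajectory-level risk constraint can be replaced by $O(1/\varepsilon)$ linear equations per state, with no loss of reward and no dependence on the horizon. For replenishable resources the horizon enters logarithmically, and this dependence is necessary.

These results count the statistics used in planning. The executing agent still stores its real-valued accumulated cost, and we claim no improvement in running time or sample complexity. The lower bounds do not cover critics tailored to one environment. It remains open whether the factors $\log(1/\delta)$ and $\log(1/\alpha)$ in Theorem 5.2 are necessary, and how to learn band-limited policies from samples.

## A PROOFS

### A.1 Proof of Lemmas 4.2 and 4.3

*Lemma 4.2.* The assertion holds at $t=0$ because $\Theta_0=Z$. Suppose it holds at $t$. Then the denominators in the action rule are almost surely positive, and by (2) the rule is a probability distribution.

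On the event that the agent is on at $s$ and chooses $(a,\pm)$, the phase has density $f_s\cdot f^\pm_{s,a}/f_s=f^\pm_{s,a}$. The event that it is off at $s$ and plays $a$ has probability $w_{s,a}$. This gives the visit probabilities.

Given $(s,a)$, the next state is independent of the phase, the mode and the sign, and the phase is rotated by $c(s,a)$. Summing over $(s,a)$ gives the right-hand sides of (1), which completes the induction. ∎

*Lemma 4.3.* Write $\kappa(\theta)=\sum_{|k|\le K}\kappa_ke^{ik\theta}$. For a finite measure $\lambda$ on $W$,
$$(\kappa*\lambda)(\theta)=\sum_{|k|\le K}\kappa_ke^{ik\theta}\int e^{-ikb}\,d\lambda.$$
This function lies in $\mathcal P_K$. It depends only on $|\lambda|$ and on the value of $\sigma_K$ at $\lambda/|\lambda|$. Hence every $\sigma_K$-plan satisfies
$$\kappa*(\mu_s^{\rm in}|_W)=\kappa*(\mu_s^{\rm out}|_W).\tag{4}$$

Convolution commutes with shifts, so (1) gives $f_s=\kappa*(\mu_s^{\rm in}|_W)$ and $w_s=\mu_s^{\rm in}(\bot)$. Now (4) and the conservation of mass at $\bot$ give (2). If $|c(s,a)|>1$, then $\mu^+_{s,a}=0$, as Definition 4.1 requires. The visit probabilities follow from Lemma 4.2. ∎

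### A.2 Proof of Lemma 4.4

Let $n=\lfloor K/m\rfloor+1$, so that $n\ge15/h$. Put $D(x)=\sin(nx/2)/(n\sin(x/2))$ and $\kappa=D^{2m}/\int D^{2m}$. Since $D^2$ is a multiple of the Fejér kernel, $\kappa$ has degree $m(n-1)\le K$.

We have $D(x)\ge2/\pi$ for $|x|\le\pi/n$, and $|D(x)|\le\pi/(n|x|)$ for $0<|x|\le\pi$. Using $\pi^2/2<5$ and $5/n\le h/3$, we obtain
$$\kappa(x)\le\frac n{2\pi}\Big(\frac{\pi^2}{2n|x|}\Big)^{2m}\le\frac1{|x|}\Big(\frac h{3|x|}\Big)^{2m-1}.$$
Item 3 follows because $3^{1-2m}\le e^{-m}$ and $2m-1\ge3$.

Integrating gives $\Pr(|Z|>x)\le(h/(3x))^{2m-1}$ for all $x>0$. For $x\ge h$ this is at most $e^{-m}(h/x)^3$. Since $\mathbb E(Z-h)_+=\frac12\int_h^\infty\Pr(|Z|>x)\,dx$, item 1 follows.

The same tail bound gives $\mathbb E|Z|^k\le(h/3)^k\frac{2m-1}{2m-1-k}\le2(h/3)^k$ for $1\le k\le m-1$. This proves item 2. ∎

### A.3 Proof of Theorems 5.1–5.3 and Corollary 5.4

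In each case we prove two statements.

- **Completeness:** the smoothing of a plan whose claimed risk is at most $d$ satisfies the certificate.
- **Soundness:** every band-limited policy satisfying the certificate obeys the stated risk bound, with $d$ in place of the claim.

Taking $d$ equal to the claim proves the theorems. Applying completeness to the plan of a feasible policy, together with Lemma 4.3, proves the corollary. A maximizer exists because the feasible coefficients form a closed and bounded set.

**Theorem 5.1.** By Hölder's inequality and the optimality of the quantile coupling, bounded random variables satisfy
$$|\Phi_g[X]-\Phi_g[X']|\le\|g\|_q\|X-X'\|_{q^*}.$$
The map $x\mapsto|[x]|$ is 1-Lipschitz on $\mathbb R$ and is the identity on $W$. Hence every $W$-valued $X$, however it depends on $Z$, satisfies
$$\Big|\Phi_g\big[\,|[X+Z]|\,\big]-\Phi_g[X]\Big|\le\|g\|_q\|Z\|_{q^*}\le\tfrac23h\|g\|_q.\tag{5}$$

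For completeness, $w_T=\nu(\bot)=0$ and $f_T=\kappa*\nu$. Apply (5) with $X\sim\nu$ independent of $Z$.

For soundness, apply (5) with $X=C$, noting that $[C+Z]\sim f_T$ by Lemma 4.2.

Both estimates are two-sided. Their sum is $20m\|g\|_q/K\le60q^*\|g\|_q/K$.

**Theorem 5.3.** If $b\in W$ and $|Z|\le h$, then $[b+Z]\in I$. So in a smoothed plan each layer contributes at most $e^{-m}$ to $\sum_s\int_{\theta\notin I}f_s$. Since $w_T=\nu(\bot)$, completeness follows.

For soundness, Lemma 4.2 and a union bound show that, outside an event of probability at most $d+(T+2)e^{-m}\le d+\delta$, the following hold: $|Z|\le h$, the agent is always on, and $\Theta_t\in I$ for all $t$. Every step then has $|c|\le1$.

We claim that the real number $Z+B_t$ lies in $I$ for all $t$. This is true at $t=0$. If it is true at $t$, then
$$Z+B_{t+1}\in[-1-h,\,2+h]\subset(-\pi,\pi).$$
So this number equals $\Theta_{t+1}$, which lies in $I$. The claim follows, and it gives $B_t\in[-2h,1+2h]$ for all $t$.

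**A bound on wrapping.** For Theorem 5.2 we first show that, when $c\ge0$, every smoothed plan has
$$F\le he^{-m}/8.\tag{6}$$
Let $A_t=\sum_{s\in\mathcal S_t}\int_W\sin b\,d\mu_s^{\rm in}$. For $t<T$, the critic constraint lets us replace the inflow by the outflow in this sum. On $W$ we have $0\le\sin\le1$ and $\cos\ge1/2$. Therefore
$$A_{t+1}\ge A_t+\sum_{s\in\mathcal S_t,\,a}\Big(\tfrac12c(s,a)|\mu^+_{s,a}|-|\mu^-_{s,a}|\Big).$$
Also $A_0=0$, $A_T\le\nu(W)$ and $\sum_{s,a}|\mu^-_{s,a}|=\nu(\bot)$. Summing over $t$ gives
$$\sum_{s,a}c(s,a)|\mu^+_{s,a}|\le2.$$
If $b$ and $b+c$ lie in $W$ and $\theta\in[\pi-c,\pi]$, then $\theta-b\in[\pi-1,\pi]$. Item 3 of Lemma 4.4 now yields (6).

**Theorem 5.2(a).** Completeness follows from (6), $w_T=\nu(\bot)$ and $\int_{\theta\notin I}f_T\le e^{-m}$.

For soundness, outside an event of probability at most $d+3e^{-m}\le d+\delta$, the following hold: $|Z|\le h$, the agent is always on, the phase never wraps, and $\Theta_T\in I$. Then $C=\Theta_T-Z\le1+2h$.

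**Theorem 5.2(b).** For $b\ge0$ we have $[b+Z]\le b+Z$. Hence, for every real $x$,
$$\mathbb E\big([b+Z]+x-h\big)_+\le(b+x)_++he^{-m}/4.$$
The measures $\nu|_W$ and $\mu^-_{s,a}$ have total mass 1. Integrating this inequality against them, and using (6) and $e^{-m}\le\alpha/3$, gives
$$\widetilde H(z)\le H(z)+\tfrac{1+\pi}4he^{-m}\le H(z)+\alpha h.$$
This proves completeness.

For soundness, let $L$ be the last time at which the agent is on. Let $c_L$ be the cost paid at time $L$, with $c_T=0$. Let $C_{\rm off}$ be the cost paid after time $L$, and let $V$ be the number of wraps before time $L$. Then $Z+B_L=\Theta_L+2\pi V$ and $\mathbb EV=F$. Consequently
$$C-z-2h=(\Theta_L+c_L-z-h)+C_{\rm off}+2\pi V+(-Z-h).$$
Take positive parts and expectations. Lemma 4.2 and the symmetry of $Z$ give
$$\mathbb E(C-z-2h)_+\le\widetilde H(z)+he^{-m}/4\le\widetilde H(z)+\alpha h.$$
Thus $\mathrm{CVaR}_\alpha[C]\le z+3h+\widetilde H(z)/\alpha\le d+4h=d+\varepsilon$. ∎

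### A.4 Proof of Theorem 6.1

**Lemma A.1.** *Let $\sigma$ be a continuous critic of size $N$. Let $E$ be a space of real zero-sum vectors on a finite subset of $W$, with $\dim E>N$. Then some $v\in E$ has $\|v\|_1=2$ and $\sigma(v_+)=\sigma(v_-)$.*

*Proof.* On the sphere $\{v\in E:\|v\|_1=2\}$, the positive and negative parts $v_\pm$ are probability vectors. The map $v\mapsto\sigma(v_+)-\sigma(v_-)$ is continuous and odd, and the sphere has dimension at least $N$. By the Borsuk–Ulam theorem the map has a zero. ∎

Let $\xi=1/(2N+2)$. Apply the lemma to all zero-sum vectors on the $N+2$ points $0,\xi,\dots,1/2$. Replacing $v$ by $-v$ if necessary, assume that the mean of $v_+$ is at least that of $v_-$.

The environment has three steps, followed by cost-free padding.

1. It moves at no cost to a state labelled $x\sim v_+$.
2. It charges cost $x$ and moves to a common state.
3. There the agent chooses $y$ in the support of $v_-$, and receives both cost and reward $1/2-y$.

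All other rewards vanish. At the common state, the plan replaces the inflow $v_+$ by the outflow $v_-$ and assigns action $y$ to cost $y$. It thus claims $C=1/2$.

Under any policy, $X=C-1/2=x-y$ satisfies $|X|\ge\xi$, because the two supports are disjoint. If the policy earns at least the claimed reward, then also $\mathbb EX\ge0$.

Put $G(\tau)=\int_\tau^1F_X^{-1}$. If $F_X^{-1}(\tau)>0$, then $G(\tau)\ge\xi(1-\tau)$. Otherwise $G(\tau)=\mathbb EX-\int_0^\tau F_X^{-1}\ge\xi\tau$. Fubini's theorem now gives
$$\Phi_g[X]=g(0+)\,\mathbb EX+\int_{(0,1)}G\,dg\ \ge\ \xi\int_{(0,1)}\min\{\tau,1-\tau\}\,dg(\tau)=\xi\gamma_g.\qquad∎$$

### A.5 Proof of Lemma 6.2

Let $\Lambda$ be the set of $k$ such that $|\hat\mu'(k)-\hat\mu(k)|<2/\sqrt n$ for every blind pair $(\mu,\mu')$. It is symmetric and contains 0.

The real vectors with Fourier support in $\Lambda\setminus\{0\}$ form a zero-sum space of dimension $|\Lambda|-1$. Suppose this exceeds $N$. Then Lemma A.1 gives a vector $v$ in this space that has $\|v\|_1=2$ and is the difference of a blind pair. By Cauchy–Schwarz and Parseval,
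$$4=\|v\|_1^2\le n\|v\|_2^2=\sum_{k\in\Lambda}|\hat v(k)|^2<4,$$
a contradiction. Hence $|\Lambda|\le N+1$.

For each $k\notin\Lambda$, choose a difference $u_k$ of a blind pair with $|\hat u_k(k)|\ge2/\sqrt n$. We have $\sum_x\omega^{kx}(R_xu_k)(y)=\hat u_k(k)\,\omega^{ky}$. For $v$ as in the lemma, Fourier inversion therefore gives
$$v=\sum_{k\notin\Lambda}\sum_{x\in\mathbb Z_n}\operatorname{Re}\Big(\frac{\hat v(k)\,\omega^{kx}}{n\,\hat u_k(k)}\Big)R_xu_k.$$
There are at most $n^2$ coefficients, each of absolute value at most $1/\sqrt n$. A negative coefficient is made positive by reversing its pair. ∎

### A.6 Proof of Theorem 6.3

We first find two distributions that agree on $\Lambda$. One has an atom at 0, and the other avoids a neighborhood of 0.

**Lemma A.2.** *Let $u\ge1$ be an integer and $n\ge4u+2$. Let $\Lambda=-\Lambda\subset\mathbb Z_n$ contain 0 and have at most $n/2$ elements. There are distributions $P,Q$ on $\mathbb Z_n$ with*
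$$\hat P|_\Lambda=\hat Q|_\Lambda,\qquad Q(\{-u,\dots,u\})=0,\qquad P(0)\ge\beta:=n^{-2}\,300^{-u}.$$

*Proof.* Let $\Delta=\lfloor n/(4u+2)\rfloor$, so that $\Delta\ge n/(12u)$. At least $(2u+1)\Delta$ frequencies lie outside $\Lambda$. Taking every $\Delta$-th of them, we obtain $k_0,\dots,k_{2u}\notin\Lambda$ with pairwise cyclic distances at least $\Delta$. Put $z_j=\omega^{k_j}$.

Fix $j$. The cyclic distances from $k_j$ to the other $2u$ frequencies, in increasing order, are at least $\Delta,\Delta,2\Delta,2\Delta,\dots,u\Delta,u\Delta$. A cyclic distance $l\le n/2$ gives a chord of length at least $4l/n$. Hence
$$\prod_{i\ne j}|z_j-z_i|\ge(4\Delta/n)^{2u}(u!)^2\ge(3e)^{-2u}.$$

Let $a_j$ be the coefficient of $z^u$ in the Lagrange polynomial $\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. Then $|a_j|\le4^u(3e)^{2u}\le300^u$. Define
$$\psi(x)=\operatorname{Re}\sum_ja_jz_j^{x+u}.$$
For $|x|\le u$, interpolate the monomial $z^{x+u}$ at the nodes $z_j$ and compare coefficients of $z^u$. This shows that $\psi(0)=1$ and $\psi(x)=0$ for $0<|x|\le u$.

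The Fourier support of $\psi$ lies in $\{\pm k_j\}$ and so avoids $\Lambda$. In particular, $\psi$ sums to zero. Also $\|\psi\|_1\le n(2u+1)300^u\le1/\beta$. Take $P=2\psi_+/\|\psi\|_1$ and $Q=2\psi_-/\|\psi\|_1$. ∎

**Parameters.** Put $n=\max\{2N+2,\lceil1/\varepsilon\rceil\}$ and $u=\lfloor2\varepsilon n\rfloor+1$. Then $2\varepsilon<u/n\le3\varepsilon$, and $4u+2\le18\varepsilon n\le n$.

Take $\Lambda$ from Lemma 6.2 and $P,Q,\beta$ from Lemma A.2. Set
$$\zeta=\beta/1000,\qquad J=10/\beta,\qquad M=n^3/\zeta.$$
With $U$ uniform on $\mathbb Z_n$, let $P'=(1-\zeta)P+\zeta U$ and $Q'=(1-\zeta)Q+\zeta U$. Expand $v=Q'-P'$ as in (3). Residues are represented by $0,\dots,n-1$.

**The environment.** It has $J$ rounds, each with four stages. Each stage ends in a single state.

1. *Draw (2 steps).* The environment samples $x\sim P'$ and charges $x/n$.
2. *Shuffle ($2M$ steps).* The agent passes $M$ forks. At each fork it takes either a cost-free bypass or a side state indexed by a term $i$ of (3). It enters side state $i$ with its choice of cost $-x_i/n$ or $1-x_i/n$. It leaves with its choice of cost $x_i/n$ or $x_i/n-1$. All branches then merge.
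3. *Test (3 steps).* The costs $-u/n$, $2u/n$, $-u/n$ are forced.
4. *Reset (3 steps).* The agent chooses a cost in $\{0,-1/n,\dots,-(n-1)/n\}$. The costs $+1$ and $-1$ are then forced.

**Every policy fails.** Consider a trajectory that has stayed in $[-\varepsilon,1+\varepsilon]$ up to the start of a round, and let $b$ be its accumulated cost. Then $|b|\le\varepsilon$. Indeed, $b=0$ in the first round, and in later rounds both $b$ and $b+1$ have just been visited.

With conditional probability $P'(0)\ge\beta/2$, the draw is 0. The shuffle has integer total cost, so the test then starts at some $b'\in b+\mathbb Z$. There are two cases.

- If $b'\le b$, the test visits $b'-u/n<-\varepsilon$.
- If $b'\ge b+1$, the test visits $b'+u/n>1+\varepsilon$.

So every policy survives all rounds with probability at most $(1-\beta/2)^J\le e^{-5}<0.01$.

**A plan claims success.** We describe the mass on $W$, normalized to 1 at the start of each round, when it is concentrated at 0. Mass at $\bot$ takes arbitrary actions.

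After the draw the law is $P'$. We maintain the invariant that after $j$ forks it is $P'+(j/M)v$. This is a mixture of $P'$ and $Q'$, so it gives mass at least $\zeta/n$ to every grid point.

At the next fork, send the submeasure $(\lambda_i/M)R_{x_i}\mu_i$ to side state $i$, and send the remainder along the bypass. This is possible because the submeasures have total mass at most $n^2/M=\zeta/n$.

At each grid point, choose the entry cost that keeps the result in $[0,1)$. The inflow of side state $i$ is then $(\lambda_i/M)\mu_i$. Declare its outflow to be $(\lambda_i/M)\mu_i'$, which is allowed because $(\mu_i,\mu_i')$ is a blind pair. Choose the exit costs in the same way, so that $(\lambda_i/M)R_{x_i}\mu_i'$ reaches the merge. By (3) the law changes by $v/M$, as required. At all other states, outflow equals inflow.

After the shuffle the law is $Q'$. The test sends to $\bot$ only residues in $\{-u,\dots,u\}$, and these have $Q'$-mass at most $\zeta$. The reset moves each surviving point to 0, then to 1, and back to 0. Hence $\nu(\bot)\le J\zeta=0.01$.

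**The horizon.** The construction uses
$$T_0=J(2M+8)\le3\cdot10^4\,n^7\,300^{2u}$$
steps. We have $u\le3\varepsilon n$, $\varepsilon n\ge1$ and $\ln n\le\ln(1/\varepsilon)+\varepsilon n$. These give $\ln T_0\le7\ln(1/\varepsilon)+52\,\varepsilon n$.

Finally, $\varepsilon n\le2\varepsilon N+1.05$ and $\ln(1/\varepsilon)\ge\ln20$. Therefore
$$\ln T_0\le26\ln(1/\varepsilon)+104\,\varepsilon N\le\ln T.$$
Cost-free padding extends the horizon to $T$. ∎
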